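# Closing the duality gap in low-rank optimization with convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $\frac12\|N-M\|_F^2+g(M)$ over matrices of rank at most $r$, where the convex function $g$ is accessed through its gradient or proximal operator. The $r*$ relaxation of Grussler, Rantzer and Giselsson solves this problem when its solution happens to have rank at most $r$. We determine what a global guarantee costs otherwise.

If the gradient of $g$ is Lipschitz with a fixed constant, then $\exp(O(r^2/\varepsilon))$ evaluations suffice to reach relative error $\varepsilon$ without exceeding the rank. This number is independent of the size of the matrix. For large matrices and small $\varepsilon$, it is optimal among black-box algorithms up to the constant in the exponent. Arbitrary closed convex constraints can be met up to $\varepsilon$ times the optimal residual. The exponent is then $r^2/\varepsilon^2$, up to a factor $\log(1/\varepsilon)$.

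We also prove that the $r*$ relaxation is hard to improve on every smooth instance. No lower bound deduced from convexity and $\exp(o(r^2))$ evaluations exceeds it by more than $o(1)$ times the squared $r*$-norm of the relaxed solution.

**Key words.** Low-rank approximation, duality gap, oracle complexity, weighted low-rank approximation, $k$-support-norm

## 1. Introduction

A matrix of low rank describes a large data set or system by a few components. The best such description is given by the singular value decomposition (SVD), as long as nothing else is required. In applications, however, entries carry different weights, some are missing, or the approximation has to be non-negative or Hankel. Already weights make the problem NP-hard for rank one (see [8]).

Grussler, Rantzer and Giselsson [10] express all these requirements by one convex function $g$. They leave $g$ untouched and replace the rest of the problem by its convex envelope. The resulting $r*$ relaxation is exact in many of their examples, but has a duality gap in others. This leaves two questions. Can the problem be solved globally when there is a gap? And can another method that handles all convex $g$ give a better bound?

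This work answers both questions when $g$ is a black box. For fixed rank and accuracy, a number of SVDs and evaluations of $g$ that is independent of the dimensions is enough (Theorems 1 and 2). For smooth $g$ the only loss is a relative error in the cost, whereas hard constraints are met up to a tolerance. The number is exponential in $r^2$ and in the inverse accuracy, and we show that this cannot be avoided (Theorem 3). Moreover, for smooth $g$ the best certifiable lower bound stays close to the $r*$ bound until the number of evaluations is exponential in $r^2$ (Theorem 4).

Section 2 states the problem and reviews earlier approaches. The algorithms are derived in Section 3 and the lower bounds in Section 4. Section 5 treats the optimality of the relaxation. Applications follow in Section 6 and open questions in Section 7.

## 2. Background

All matrices are real. We write $\langle X,Y\rangle=\operatorname{trace}(X^TY)$, and $\|\cdot\|$ without index is the Frobenius-norm. The singular values of $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\dots$, continued by zeros. For each $X$ we fix an SVD and let $\operatorname{svd}_k(X)$ be the sum of its $k$ leading terms. This is a nearest matrix of rank at most $k$. We will repeatedly use

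$$\sigma_k(A)\le \|A\|/\sqrt k,\qquad \langle A,E\rangle\le\sigma_1(A)\sqrt{\operatorname{rank}(E)}\,\|E\|. \tag{1}$$

The indicator function of a closed convex set $\mathcal C$ is $\chi_{\mathcal C}$. A function is *$L$-smooth* if its gradient is $L$-Lipschitz. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

### 2.1. Statements

**Problem 1.** Let $N\in\mathbb R^{n\times m}$, $1\le r\le\min\{m,n\}$ and let $g:\mathbb R^{n\times m}\to\mathbb R\cup\{\infty\}$ be closed, proper and convex. Find a minimizer $M^\circ$ of

$$v:=\min_{\operatorname{rank}(M)\le r}F(M),\qquad F(M):=\tfrac12\|N-M\|^2+g(M).$$

We assume $v<\infty$. A minimizer then exists, because $F$ is closed and strongly convex. Let $M_0$ minimize $F$ without the rank constraint. Errors are measured relative to

$$\Delta:=v-F(M_0).$$

If $g\ge0$, then $\Delta\le v$, so an error of $\varepsilon\Delta$ gives a $(1+\varepsilon)$-approximation in the usual sense.

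An algorithm knows $N$ and $r$ and learns about $g$ through *oracle calls*. A call consists of a matrix $X$ and a number $\gamma>0$. It returns

$$Y=\operatorname{prox}_{\gamma g}(X):=\operatorname*{argmin}_{Z}\Big[g(Z)+\tfrac1{2\gamma}\|Z-X\|^2\Big]$$

and $g(Y)$. The point $Y$ is characterized by $(X-Y)/\gamma\in\partial g(Y)$. In particular, $M_0=\operatorname{prox}_g(N)$ costs one call, and for $g=\chi_{\mathcal C}$ a call is a projection onto $\mathcal C$. If $g$ is smooth, a call may instead return $g(X)$ and $\nabla g(X)$. Arithmetic and SVDs are taken to be exact.

If $g$ is $L$-smooth, we put $\kappa:=1+L$. Then $F$ is $\kappa$-smooth and satisfies the standard inequalities

$$\tfrac12\|Y-X\|^2\le F(Y)-F(X)-\langle\nabla F(X),Y-X\rangle\le\tfrac\kappa2\|Y-X\|^2, \tag{2}$$

$$\|\nabla F(X)\|^2\le2\kappa\,(F(X)-F(M_0)). \tag{3}$$

Up to scaling, every smooth strongly convex function with condition number $\kappa$ is such an $F$.

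### 2.2. The $r*$ relaxation and other approaches

Let $\|M\|_r^2:=\sum_{i\le r}\sigma_i^2(M)$ and let $\|\cdot\|_{r*}$ be the dual norm. Then $\|M\|_{r*}\ge\|M\|$, with equality if $\operatorname{rank}(M)\le r$. The relaxation of [10] is

$$v_*:=\min_M\,[\varphi(M)+g(M)],\qquad \varphi(M):=\tfrac12\|M\|_{r*}^2-\langle N,M\rangle+\tfrac12\|N\|^2. \tag{4}$$

Thus $v_*\le v$, and a minimizer $M^*$ of rank at most $r$ solves Problem 1. Exactness for random matrix completion is proven in [3], and local convergence of the associated non-convex splitting methods in [9].

Other global guarantees come with different restrictions. Singular value projection keeps the rank, but needs a restricted condition number close to one (see [11]). Greedy and local search methods allow any condition number, but return a matrix of larger rank (see [1, 18]). Branch-and-bound methods certify optimality (see [4]), but we know of no dimension-free bound on the size of their trees.

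## 3. The compression approach

The main idea is to guess the part of $M^\circ$ that lies in a small subspace. This subspace joins the current iterate with the leading singular vectors of a gradient, as in [12, 18]. Enumerating guesses is familiar from clustering and subspace approximation (see [2, 5]). What has to be shown is that few guesses always suffice.

Let $\operatorname{rank}(X)\le r$, let $A\in\mathbb R^{n\times m}$ and let $k\ge1$ be an integer. Let the columns of $U$ be an orthonormal basis for the sum of the column spaces of $X$ and $\operatorname{svd}_k(A)$. Define $V$ in the same way from the row spaces, and put

$$\Pi_{X,A,k}(M):=UU^TMVV^T.$$

The map $\Pi=\Pi_{X,A,k}$ is an orthogonal projection on $\mathbb R^{n\times m}$. It fixes $X$ and $\operatorname{svd}_k(A)$, and it does not increase the rank. Hence,

$$\|M-X\|^2=\|\Pi M-X\|^2+\|M-\Pi M\|^2. \tag{5}$$

**Lemma 1.** *Let $\alpha>0$ and $\delta\in(0,1]$. One can form a list $\mathcal B(X,A,k,\alpha,\delta)$ of at most $(5/\delta)^{4r(r+k)}$ matrices of rank at most $r$ with the following property. If $\operatorname{rank}(M)\le r$ and $\|\Pi M-X\|\le\alpha$, then some $\hat X$ in the list satisfies*

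$$\|M-\hat X\|^2\le\|M-\Pi M\|^2+4\delta^2\alpha^2.$$

**Proof.** The unit ball of a $D$-dimensional normed space contains a $\delta/2$-net with at most $(5/\delta)^D$ elements. Consider matrices $K_1,K_2$ with $2r$ columns, and with as many rows as $U$ and $V$ have columns, respectively. Take such nets in the spectral-norm ball for $K_1$ and in the Frobenius-norm ball for $K_2$. The list consists of $\operatorname{svd}_r(Y)$ for all $Y=X+\alpha UK_1K_2^TV^T$ with $K_1,K_2$ in the nets.

The matrix $(\Pi M-X)/\alpha$ has rank at most $2r$ and norm at most one. By its SVD, it equals $UK_1K_2^TV^T$ with $K_1,K_2$ in the two balls. Therefore, $\|Y-\Pi M\|\le\delta\alpha$ for one of the matrices $Y$.

Since $\operatorname{rank}(\Pi M)\le r$, the matrix $\hat X=\operatorname{svd}_r(Y)$ is within $\delta\alpha$ of $Y$, and so within $2\delta\alpha$ of $\Pi M$. It lies in the range of $\Pi$, and the claim follows from Pythagoras' theorem. $\square$

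In the algorithms below, the nets can be tabulated from $r$, $\varepsilon$ and $L$ alone. Each list element then costs a bounded number of oracle calls, SVDs and matrix products.

### 3.1. Smooth functions

The following lemma shows that compression moves towards every global minimizer, no matter how many local minimizers there are.

**Lemma 2.** *Let $g$ be $L$-smooth, $\operatorname{rank}(X)\le r$, $G=\nabla F(X)$ and $\Pi=\Pi_{X,G,k}$. Then every solution $M^\circ$ to Problem 1 satisfies*

$$(2L+1)\|M^\circ-\Pi M^\circ\|^2\le2L\|M^\circ-X\|^2+\frac{8r}{k}\|G\|^2.$$

**Proof.** Put $X'=\Pi M^\circ$, $a=\|M^\circ-X\|^2$ and $a'=\|M^\circ-X'\|^2$. Since $\operatorname{rank}(X')\le r$, it follows from (2) and (5) that

$$0\le F(X')-F(M^\circ)\le\langle G,X'-M^\circ\rangle+\tfrac\kappa2(a-a')-\tfrac12a.$$

The matrix $X'-M^\circ$ has rank at most $2r$ and is orthogonal to $\operatorname{svd}_k(G)$. Thus (1) gives

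$$\langle G,X'-M^\circ\rangle\le\sigma_{k+1}(G)\sqrt{2ra'}\le\frac{2r}k\|G\|^2+\frac{a'}4.$$

Inserting this and multiplying by four proves the lemma. $\square$

**Theorem 1.** *Let $g$ be convex and $L$-smooth with known $L$, and let $\varepsilon\in(0,1]$. A deterministic algorithm with at most $\exp(C\kappa^5r^2/\varepsilon)$ oracle calls and SVDs finds $M$ such that*

$$\operatorname{rank}(M)\le r,\qquad F(M)\le v+\varepsilon\Delta. \tag{6}$$

*It also returns a list such that every solution to Problem 1 is within distance $\sqrt{\varepsilon\Delta}$ of a member.*

**Proof.** Let $X_0=\operatorname{svd}_r(M_0)$ and $d=\|M_0-X_0\|$. If $d=0$, then $M_0$ is the unique solution. Otherwise, fix any solution $M^\circ$. By (2),

$$d^2\le\|M^\circ-M_0\|^2\le2\Delta\le\kappa d^2.$$

Hence $\|M^\circ-X_0\|^2\le4\kappa d^2$, and $\|\nabla F(M^\circ)\|\le\kappa d$ by (3). Define

$$e_t=4\kappa d^2\Big(1-\frac1{8\kappa}\Big)^t,\qquad k_t=\Big\lceil32\kappa^2r\Big(1+\frac{d^2}{e_t}\Big)\Big\rceil,\qquad\delta=\frac1{6\sqrt\kappa},$$

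and form the lists

$$\mathcal L_0=\{X_0\},\qquad\mathcal L_{t+1}=\bigcup_{X\in\mathcal L_t}\mathcal B\big(X,\nabla F(X),k_t,\sqrt{e_t},\delta\big).$$

We claim that each $\mathcal L_t$ contains an $X$ with $\|M^\circ-X\|^2\le e_t$. This holds for $t=0$. Given such an $X$, we have $\|\nabla F(X)\|^2\le2\kappa^2(d^2+e_t)$, so Lemma 2 yields

$$\|M^\circ-\Pi M^\circ\|^2\le\frac{2L+\frac12}{2L+1}\,e_t\le\Big(1-\frac1{4\kappa}\Big)e_t.$$

By (5), Lemma 1 applies. It adds at most $e_t/(9\kappa)$, and the sum is at most $e_{t+1}$. This proves the claim.

Stop at the first $T$ with $e_T\le\varepsilon d^2/(2\kappa)$. Then $e_T\le\varepsilon\Delta/\kappa$, so $\mathcal L_T$ is the required list. For $X\in\mathcal L_T$, the matrix $X^+=\operatorname{svd}_r(X-\nabla F(X)/\kappa)$ minimizes the upper bound on $F(Y)$ in (2) over $\operatorname{rank}(Y)\le r$. Comparing with $Y=M^\circ$ and using the lower bound in (2) gives

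$$F(X^+)\le v+\tfrac L2\|M^\circ-X\|^2.$$

Hence the best of the matrices $X^+$ satisfies (6).

It remains to count. We have $T\le1+8\kappa\log(8\kappa^2/\varepsilon)\le C\kappa^2/\varepsilon$. Summing a geometric series gives $\sum_{t<T}d^2/e_t\le16\kappa^2/\varepsilon$. Thus $\sum_{t<T}(r+k_t)\le C\kappa^4r/\varepsilon$, and by Lemma 1 the logarithm of the size of each list is at most

$$4r\log(30\sqrt\kappa)\sum_{t<T}(r+k_t)\le C\kappa^5r^2/\varepsilon.\qquad\square$$

Smoothing extends this result to every instance of Problem 1, at the price of a tolerance in the rank constraint.

**Corollary 1.** *Let $g$ be closed, proper and convex and let $\varepsilon\in(0,1]$. With at most $\exp(Cr^2/\varepsilon^6)$ calls to its proximal operator, one can find $M$ and $Y$ such that*

$$\operatorname{rank}(M)\le r,\qquad\|M-Y\|^2\le\varepsilon\Delta,\qquad F(Y)\le v+\varepsilon\Delta.$$

**Proof.** The function $h(Y):=F(Y)-F(M_0)-\frac12\|Y-M_0\|^2$ differs from $g$ by a known affine function. It is non-negative by strong convexity, and $h(M_0)=0$. With $\Lambda=3/\varepsilon$, its Moreau envelope

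$$h_\Lambda(M):=\min_Y\big[h(Y)+\tfrac\Lambda2\|M-Y\|^2\big]$$

is convex and $\Lambda$-smooth, and $0\le h_\Lambda\le h$. One proximal call for $g$ gives its value and gradient.

The function $\tilde F(M):=\frac12\|M_0-M\|^2+h_\Lambda(M)$ has minimum $0$ at $M_0$, and its rank-constrained minimum is at most $\Delta$. Theorem 1 therefore provides $M$ of rank at most $r$ with

$$\tilde F(M)\le(1+\varepsilon/4)\Delta. \tag{7}$$

Let $Y$ attain $h_\Lambda(M)$. Then $\|M-Y\|^2\le2\tilde F(M)/\Lambda\le\varepsilon\Delta$. Further, the inequality $(x+y)^2\le(1+1/\Lambda)(x^2+\Lambda y^2)$ gives

$$F(Y)-F(M_0)\le(1+1/\Lambda)\tilde F(M)\le(1+\varepsilon)\Delta.\qquad\square$$

### 3.2. Convex constraints

For $g=\chi_{\mathcal C}$, a much better exponent is obtained by letting the size of the subspace vary from guess to guess. The next lemma, proven in Subsection A.1, shows that some size gives progress in proportion to its cost.

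**Lemma 3.** *Let $\Pi_j=\Pi_{X,A,2^jr}$, let $\operatorname{rank}(E)\le2r$ and let $J\ge1$ be an integer. Then*

$$\langle A,E\rangle\le\|A\|\Big(4\sqrt J\max_{0\le j\le J}2^{-j/2}\|\Pi_jE\|+2^{(1-J)/2}\|E\|\Big).$$

**Theorem 2.** *Let the closed convex set $\mathcal C$ contain a matrix of rank at most $r$, and let $R$ be the least distance from $N$ to such a matrix. For $\varepsilon\in(0,1]$, a deterministic algorithm with at most $\exp\big(Cr^2\varepsilon^{-2}\log(2/\varepsilon)\big)$ projections onto $\mathcal C$ and SVDs finds $M$ such that*

$$\operatorname{rank}(M)\le r,\qquad\|N-M\|^2\le(1+\varepsilon^2)R^2,\qquad\operatorname{dist}(M,\mathcal C)\le\varepsilon R. \tag{8}$$

*The value of $R$ need not be known.*

**Proof.** Call $X$ *acceptable* if $\operatorname{dist}(X,\mathcal C)\le\varepsilon$ and $\|N-X\|^2\le R^2+\varepsilon^2$. We first build a tree of matrices of rank at most $r$ that contains an acceptable one whenever $R\le1$.

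*The tree.* Let $J$ be the least integer with $3\cdot2^{(1-J)/2}\le\varepsilon^2/16$, so that $J\le C\log(2/\varepsilon)$. Put $x_0=\varepsilon^2$ and

$$\omega_s=\frac{\min\{\varepsilon,x_{s-1}\}^2}{4096J},\qquad x_s=x_{s-1}+\frac{\omega_s}2.$$

The sequence $\omega_s$ is non-decreasing. Let $S$ be the first index with $x_S\ge5$, and notice that $x_S\le6$. Doubling a value $x\le\varepsilon$ takes at most $CJ/x$ steps, and beyond $\varepsilon$ the increments equal $\varepsilon^2/(8192J)$. Hence $S\le CJ/\varepsilon^2$.

The nodes are pairs $(X,s)$, and the root is $(\operatorname{svd}_r(N),S)$. For $s\ge1$, the children of $(X,s)$ are $(X,s-1)$ and all $(\hat X,s-2^j)$ with $j\ge0$, $2^j\le s$ and

$$\hat X\in\mathcal B\big(X,A,2^jr,\sqrt{2^{j+1}\omega_s},\tfrac14\big),\qquad A\in\{\operatorname{proj}_{\mathcal C}(X)-X,\ N-X\}.$$

By Lemma 1, at most $K^i$ children lower the counter by $i$, where $K=3\cdot20^{8r^2}$. An integer $i$ has at most $2^i$ compositions, so at most $(2K)^i$ nodes have counter $S-i$. The tree thus has at most $\exp(Cr^2J/\varepsilon^2)$ nodes.

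*Correctness for $R\le1$.* Call $(X,s)$ *good* if $\|M^\circ-X\|^2\le x_s-\varepsilon^2$. The root is good, because $\|M^\circ-\operatorname{svd}_r(N)\|\le2R$. A good node with $s=0$ has $X=M^\circ$. So it suffices to show that a good node with $s\ge1$ and unacceptable $X$ has a good child.

Put $E=M^\circ-X$. Then $\|E\|\le3$ and $\|N-X\|\le4$. We may assume $\|E\|^2+\varepsilon^2>x_{s-1}$, since otherwise $(X,s-1)$ is good.

If $\operatorname{dist}(X,\mathcal C)>\varepsilon$, take $A=\operatorname{proj}_{\mathcal C}(X)-X$. Since $M^\circ\in\mathcal C$, we get $\langle A,E\rangle\ge\|A\|^2>\varepsilon\|A\|$. Otherwise, take $A=N-X$, for which

$$2\langle A,E\rangle=\|A\|^2-R^2+\|E\|^2>x_{s-1}.$$

In both cases $A\ne0$ and $\langle A,E\rangle\ge\frac18\min\{\varepsilon,x_{s-1}\}\|A\|$. By Lemma 3 and the choice of $J$, some $j\ge0$ satisfies $\|\Pi_jE\|^2\ge2^j\omega_s$. Take the largest such integer, which may exceed $J$. The ranges of the $\Pi_j$ are nested, so

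$$2^j\omega_s\le\|\Pi_jE\|^2\le\|\Pi_{j+1}E\|^2<2^{j+1}\omega_s.$$

Moreover, $2^j\le s$, because $\|E\|^2\le x_s-x_0\le s\omega_s/2$. Lemma 1 and (5) now give a child with

$$\|M^\circ-\hat X\|^2\le\|E\|^2-2^j\omega_s+2^{j-1}\omega_s\le x_s-2^{j-1}\omega_s-\varepsilon^2\le x_{s-2^j}-\varepsilon^2.$$

This child is good.

*Unknown $R$.* Let $R_0=\max\{\operatorname{dist}(N,\mathcal C),\|N-\operatorname{svd}_r(N)\|\}$, so that $R_0\le R$. If $R_0=0$, return $N$. Otherwise, for $\rho=R_0,2R_0,4R_0,\dots$, build the tree with $\rho$ as the unit of length and with accuracy $\varepsilon/2$. Among its matrices within distance $\varepsilon\rho/2$ of $\mathcal C$, let $M$ be nearest to $N$. Stop if such an $M$ exists and $\|N-M\|^2\le(1+\varepsilon^2/4)\rho^2$.

The root passes this test once $\rho\ge4R_0/\varepsilon$, so at most $C\log(2/\varepsilon)$ trees are built. If we stop at some $\rho<R$, then (8) is immediate. Otherwise, we reach the first $\rho\ge R$, which satisfies $\rho<2R$. There the previous step gives $\|N-M\|^2\le R^2+\varepsilon^2\rho^2/4$. Thus we stop, and (8) holds. $\square$

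## 4. Lower bounds

Next we show that the exponents in Theorems 1 and 2 cannot be improved, apart from the dependence on $L$ and one logarithm. We hide a spike on a ball, a device known from the oracle complexity of radii (see [7]).

**Theorem 3.** *Consider a randomized algorithm that makes at most $q$ oracle calls.*

i. *Let $L>0$ and $a=\varepsilon/\min\{1,L\}$. Suppose that it achieves (6) with probability at least $\frac12$ on every instance with $L$-smooth $g$.*

ii. *Alternatively, let $a=\varepsilon^2$. Suppose that it achieves (8) with probability at least $\frac12$ on every instance of Theorem 2.*

*In either case, if $a\le1/300$ and $\min\{m,n\}\ge r/a$, then $2(q+1)\ge\exp(cr^2/a)$.*

**Proof.** Let $p=\lfloor r/(17a)\rfloor\ge16r$. We regard $p\times p$ matrices as elements of $\mathbb R^{n\times m}$ by padding with zeros. Let $N=I_p$, let $P$ be a uniformly random orthogonal projection of rank $r$ on $\mathbb R^p$, and put

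$$\mathcal C_0=\{X:\|X\|\le\sqrt r/2\},\qquad\mathcal C_P=\operatorname{conv}(\mathcal C_0\cup\{P\}).$$

Take $g=\frac L2\operatorname{dist}^2(\cdot,\mathcal C_P)$ in case i, which is convex and $L$-smooth, and $g=\chi_{\mathcal C_P}$ in case ii. In both cases, the answer to a call at $X$ is determined by the projection of $X$ onto $\mathcal C_P$. Since $P$ is a nearest matrix of rank $r$ to $N$ and $g(P)=0$, we have $2v=p-r$. Hence $\Delta\le p/2$, and $R^2=p-r$ in case ii.

Say that $X$ *sees* $P$ if $\langle X,P\rangle>\frac12\sqrt r\|X\|$. If it does not, then its projections onto $\mathcal C_0$ and $\mathcal C_P$ agree. Indeed, for $X\notin\mathcal C_0$, the supporting half-space of $\mathcal C_0$ with outer normal $X$ then contains $P$.

For Haar-distributed $O\in SO(p)$, $p\ge3$, and a function $\psi$ that is 1-Lipschitz in the Frobenius-norm, it holds that $\Pr(\psi(O)\ge\mathbb E\psi+t)\le e^{-cpt^2}$ (see [15, Theorem 5.17]). Write $P=OP_0O^T$. For fixed $X$ with $\|X\|=1$, the function $\langle X,OP_0O^T\rangle$ is 2-Lipschitz and has mean at most $r/\sqrt p\le\sqrt r/4$. Thus a fixed matrix sees $P$ with probability at most $e^{-cpr}$.

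Now let $M$ have rank at most $r$ and not see $P$. With $\|M\|=x\sqrt r$, (1) gives

$$\|N-M\|^2\ge p-r+r(1-x)^2,\qquad\operatorname{dist}(M,\mathcal C_P)\ge\sqrt r\,(x-\tfrac12).$$

So either $\|N-M\|^2\ge p-r+r/16$ or $\operatorname{dist}^2(M,\mathcal C_P)\ge r/16$. Since $ap<r/16$, the matrix $M$ violates (6) in case i and (8) in case ii.

Finally, fix the random seed and answer the calls as if the set were $\mathcal C_0$, stopping the algorithm if it attempts more than $q$ calls. The calls and the output form at most $q+1$ matrices that are independent of $P$. If none of them sees $P$, the run on $\mathcal C_P$ is the same and fails. The average probability of success is therefore at most $(q+1)e^{-cpr}$. $\square$

## 5. Optimality of the $r*$ relaxation

Theorem 3 concerns the worst case. We now turn to a statement about individual instances.

Each oracle call reveals a point $Y_j$ and a subgradient $D_j\in\partial g(Y_j)$, and hence a minorant $\ell_j(M)=g(Y_j)+\langle D_j,M-Y_j\rangle$. The function $\max_j\ell_j$ has the same values at these points and admits the same subgradients. Thus the best lower bound on $v$ that follows from convexity and $q$ calls, however they are chosen, is

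$$b_q:=\sup_{\ell_1,\dots,\ell_q}\ \min_{\operatorname{rank}(M)\le r}\Big[\tfrac12\|N-M\|^2+\max_j\ell_j(M)\Big].$$

To estimate $b_q$, we round a relaxed solution to rank $r$. If $\operatorname{rank}(Z)>r$, let $\theta(Z)>0$ be the solution of $\sum_i\min\{1,\sigma_i(Z)/\theta\}=r$. Otherwise, let $\theta(Z)=0$. For $q\ge2$ put

$$\eta(Z):=3\,\theta(Z)(\log q)^{1/4}.$$

**Proposition 1.** *It holds that $\theta(Z)\le\|Z\|_{r*}/\sqrt r$. Moreover, for all $W$ and all $A_1,\dots,A_q$ with $\|A_j\|\le1$, there exists $M$ of rank at most $r$ such that*

$$\|M\|\le\|Z\|_{r*},\qquad\langle W,M\rangle\ge\langle W,Z\rangle,\qquad\max_j\langle A_j,M-Z\rangle\le\eta(Z).$$

The proof, given in Subsection A.2, adapts the edge walk of Lovett and Meka [14] to eigenvalues. Extreme point arguments leave $O(\sqrt q)$ eigenvalues to be rounded (see [13, 16, 19]), which gives $q^{1/4}$ in place of $(\log q)^{1/4}$.

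**Theorem 4.** *Let $q\ge2$.*

i. *If $g$ is $L$-smooth and $M^*$ solves (4), then*

$$v_*\le b_q\le v_*+\frac L2\eta(M^*)^2\le v_*+\frac{9L}2\,\frac{\sqrt{\log q}}r\,\|M^*\|_{r*}^2.$$

ii. *If $g$ is $L$-smooth, $\varepsilon\in(0,1]$ and $\log q\ge Cr^2/\varepsilon^6$, then $b_q\ge v-\kappa\varepsilon\Delta$.*

iii. *Let $\mathcal C$ contain the ball of radius $\eta(Z)$ around $Z$. Then every intersection of $q$ closed half-spaces that contains $\mathcal C$ also contains an $M$ of rank at most $r$ with $\frac12\|N-M\|^2\le\varphi(Z)$.*

**Proof.** i. Let $\ell$ be the tangent of $g$ at $M^*$. Then $M^*$ also minimizes $\varphi+\ell$. Since $\varphi(M)=\frac12\|N-M\|^2$ for $\operatorname{rank}(M)\le r$, this single minorant certifies $v_*$.

For the upper bound, let $\ell_1,\dots,\ell_q$ be given and put $D=\nabla g(M^*)$ and $\eta=\eta(M^*)$. Choose unit matrices $A_j$ with $D_j-D=\|D_j-D\|A_j$. Apply Proposition 1 with $Z=M^*$ and $W=N-D$. Its first two conclusions give

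$$\tfrac12\|N-M\|^2+\langle D,M-M^*\rangle\le\varphi(M^*).$$

The third conclusion, $\ell_j\le g$ and smoothness give

$$\ell_j(M)-\langle D,M-M^*\rangle\le\ell_j(M^*+\eta A_j)-\langle D,\eta A_j\rangle\le g(M^*)+\tfrac L2\eta^2.$$

Adding these inequalities proves the claim.

ii. Run the algorithm of Corollary 1 and let $\ell_j$ be the minorants from its proximal calls. The run is identical if $g$ is replaced by $\max_j\ell_j$. Applying (7) to that function shows that

$$b_q\ge F(M_0)+\tilde F(M)/(1+\varepsilon/4).$$

If $\kappa\varepsilon\ge1$, this suffices, because $\tilde F\ge0$. Otherwise, notice that the non-negative $L$-smooth function $h$ satisfies $\|\nabla h\|^2\le2Lh$. By convexity,

$$h_\Lambda\ge h-\frac{\|\nabla h\|^2}{2\Lambda}\ge(1-L\varepsilon/3)h.$$

Hence $\tilde F(M)\ge(1-L\varepsilon/3)\Delta$ and $b_q\ge v-(L/3+1/4)\varepsilon\Delta$.

iii. Let $A_j$ be the outer unit normals. Since each half-space contains the ball, it contains every $M$ with $\langle A_j,M-Z\rangle\le\eta(Z)$. Now apply Proposition 1 with $W=N$. $\square$

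For fixed $L$, there is therefore a threshold at $\log q\asymp r^2$. Far below it, $b_q$ equals $v_*$ up to $o(\|M^*\|_{r*}^2)$. Far above it, $b_q$ equals $v$ up to $o(\Delta)$. A link between relaxation gaps and oracle lower bounds is also known in submodular maximization (see [20]), where a gap instance is enlarged to produce hard ones. Here the instance is left as it is.

### 5.1. Examples

Let $N=I_{2r}$ and $g(M)=\frac12\|M\|^2$. Then $v=3r/4$ and $\Delta=r/4$. By uniqueness and symmetry, $M^*$ is a multiple of the identity. Using $\|I_{2r}\|_{r*}=2\sqrt r$, we obtain $M^*=\frac13I_{2r}$ and $v_*=2r/3$. Theorem 4 gives $b_q\le v_*+2\sqrt{\log q}$. Together with its part ii, this shows that closing half of the gap $r/12$ takes $\exp(\Theta(r^2))$ calls.

The exponent $\frac14$ in Proposition 1 is sharp as well. The matrix $Z=\frac12I_{2r}$ has $\theta(Z)=1$ and distance $\sqrt r/2$ from the matrices of rank at most $r$. Let the $A_j$ form a $\frac12$-net of the unit sphere, with $q\le5^{4r^2}$. Then every $M$ of rank at most $r$ satisfies

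$$\max_j\langle A_j,M-Z\rangle\ge\sqrt r/4\ge\tfrac17(\log q)^{1/4}.$$

## 6. Applications

### 6.1. Weighted low-rank approximation

**Corollary 2.** *Let the weights satisfy $1\le w_{ij}\le\kappa$ and let $\varepsilon\in(0,1]$. The minimum of $\sum_{i,j}w_{ij}(N_{ij}-M_{ij})^2$ over $\operatorname{rank}(M)\le r$ can be attained within a factor $1+\varepsilon$ using $\exp(C\kappa^5r^2/\varepsilon)$ SVDs and matrix operations.*

**Proof.** Apply Theorem 1 to $g(M)=\frac12\sum_{i,j}(w_{ij}-1)(N_{ij}-M_{ij})^2$. Here $L=\kappa-1$, $M_0=N$ and $\Delta=v$. $\square$

For fixed $\kappa$ and $r$, this is a polynomial-time approximation scheme in which the degree of the polynomial does not depend on $\varepsilon$. The schemes in [17] require the weight matrix to have low rank or few distinct columns. The method in [6] allows general weights, but has additive error and increases the rank. Corollary 2 restricts only the ratio of the weights.

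### 6.2. Matrix completion

Given entries $z_{ij}$ on an index set $\mathcal I$, consider the regularized completion cost

$$F(M)=\tfrac12\|M\|^2+\tfrac L2\sum_{(i,j)\in\mathcal I}(M_{ij}-z_{ij})^2.$$

For fixed $L$, $r$ and $\varepsilon$, Theorem 1 minimizes it within a factor $1+\varepsilon$ using a constant number of SVDs. Neither incoherence nor randomness of $\mathcal I$ is needed.

### 6.3. Non-negative and Hankel matrices

Projection onto non-negative matrices clips the entries, and projection onto Hankel matrices averages the anti-diagonals. Theorem 2 thus applies to both problems of [10], whether or not there is a duality gap. Its output has the required rank and is within $\varepsilon R$ of the structure, but need not have the structure exactly.

Exact feasibility can be restored if $\mathcal C$ contains a ball of radius $\varrho>0$ around the origin. By convexity, $\varrho M/(\varrho+\operatorname{dist}(M,\mathcal C))$ then lies in $\mathcal C$. Its distance from $N$ is at most $(1+\varepsilon^2+\varepsilon\|N\|/\varrho)R$.

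## 7. Discussion and future developments

We have seen that the black-box complexity of Problem 1 is governed by the rank and the accuracy rather than by the size of the matrix. The lists are far too long for direct use, and Theorem 3 shows that only additional structure in $g$ can shorten them substantially. Theorem 4 gives a theoretical reason for using the $r*$ relaxation when such structure is absent.

Several questions remain. The dependence on $\kappa$ in Theorem 1 has not been optimized, and we do not know whether the logarithm in Theorem 2 is necessary. The lower bounds do not cover methods that exploit an explicit formula for $g$, so a faster scheme for the weighted problem may exist. It would also be of interest to prune the lists with the $r*$ bound and to study the resulting method numerically.

## Appendix A

### A.1. Proof of Lemma 3

Put $k_j=2^jr$, $\sigma_i=\sigma_i(A)$ and $\beta=\max_{0\le j\le J}2^{-j/2}\|\Pi_jE\|$. Split $A$ into $A_0=\operatorname{svd}_{k_0}(A)$, the blocks $A_j=\operatorname{svd}_{k_j}(A)-\operatorname{svd}_{k_{j-1}}(A)$ for $1\le j\le J$, and a remainder. By (1), the remainder contributes at most $2^{(1-J)/2}\|A\|\|E\|$ to $\langle A,E\rangle$.

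Since $\Pi_jA_j=A_j$, we have $\langle A_0,E\rangle\le\beta\|A\|$. For $j\ge1$, (1) gives

$$\langle A_j,E\rangle=\langle A_j,\Pi_jE\rangle\le\sigma_{k_{j-1}}\sqrt{2r}\,2^{j/2}\beta=2\beta\sqrt{k_{j-1}}\,\sigma_{k_{j-1}}.$$

The singular values are non-increasing, so $\sum_jk_j\sigma_{k_j}^2\le2\|A\|^2$. By the Cauchy-Schwarz inequality, the blocks $A_0,\dots,A_J$ contribute at most $(1+2\sqrt{2J})\beta\|A\|\le4\sqrt J\beta\|A\|$. $\square$

### A.2. Proof of Proposition 1

**Lemma A.1.** *Let $q\ge2$ and let $T,S,B_1,\dots,B_q$ be symmetric, with $0\preceq T\preceq I$, $\operatorname{trace}(T)=t\in\mathbb N$ and $\|B_j\|\le1$. Then there is an orthogonal projection $P$ of rank $t$ with*

$$\langle S,P\rangle\ge\langle S,T\rangle,\qquad\max_j\langle B_j,P-T\rangle\le3(\log q)^{1/4}.$$

**Proof.** Put $x=\sqrt{2\log q}>1$ and $b=\lceil x\rceil$. For $0\preceq Y\preceq I$, let $\mathcal E(Y)$ be the span of the eigenvectors with eigenvalues in $(0,1)$, and let $s(Y)=\dim\mathcal E(Y)$. Define

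$$\mathcal V(Y)=\{H=H^T:\ \operatorname{range}(H)\subset\mathcal E(Y),\ \operatorname{trace}(H)=0,\ \langle S,H\rangle=0\}.$$

For $s=s(Y)\ge2$, this space has dimension at least $s(s+1)/2-2\ge s(s-1)/2$.

Start at $Y=T$ and proceed in phases while $s(Y)>b$. In a phase that starts at $Y$, run a standard Brownian motion in $Y+\mathcal V(Y)$ until one of the eigenvalues on $\mathcal E(Y)$ reaches $0$ or $1$. This is the exit time from a bounded set, so it has finite mean. Each phase lowers $s$, so the process stops at a time $\tau$ of finite mean. It is a bounded continuous martingale that preserves the trace and $\langle S,\cdot\rangle$.

We first bound $\mathbb E\tau$. The potential $\operatorname{trace}(Y-Y^2)$ lies in $[0,s(Y)/4]$. By optional stopping, its expected decrease in a phase starting at $Y$ is $\dim\mathcal V(Y)$ times the expected duration. Let $\mu_s$ be the expected time spent in a phase with $s(Y)=s$, and put $w_s=2/(s(s-1))$. The potential is at most $l/4$ when the first phase with $s\le l$ begins. Therefore,

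$$\sum_{b<s\le l}\mu_s/w_s\le l/4\qquad\text{for all }l>b.$$

Summation by parts gives

$$\mathbb E\tau=\sum_{l>b}(w_l-w_{l+1})\sum_{b<s\le l}\frac{\mu_s}{w_s}\le\sum_{l>b}\frac1{l^2-1}\le\frac1b.$$

Next let $\xi_j=\langle B_j,Y_\tau-T\rangle$. This is the final value of a continuous martingale with quadratic variation at most $\tau$. Hence $\mathbb E\exp(\lambda\xi_j-\lambda^2\tau/2)\le1$ for all $\lambda>0$. Summing over $j$ and applying Jensen's inequality with $\lambda=x\sqrt b$ yields

$$\mathbb E\max_j\xi_j\le\frac{\log q}\lambda+\frac\lambda{2b}=\frac x{\sqrt b}\le\sqrt x.$$

Fix an outcome $Y=Y_\tau$ with $\max_j\xi_j\le\sqrt x$.

At most $b$ eigenvalues of $Y$ lie in $(0,1)$, and their sum is an integer. Thus $Y$ is a convex combination of projections of rank $t$, each obtained by changing these eigenvalues to $0$ or $1$. One of them, $P$, satisfies $\langle S,P\rangle\ge\langle S,Y\rangle=\langle S,T\rangle$. Since $\|P-Y\|\le\sqrt b\le\sqrt{2x}$, we conclude that

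$$\langle B_j,P-T\rangle\le(1+\sqrt2)\sqrt x\le3(\log q)^{1/4}.\qquad\square$$

**Proof of Proposition 1.** If $\operatorname{rank}(Z)\le r$, take $M=Z$. Otherwise, let $Z=\sum_i\sigma_iu_iv_i^T$ be an SVD, let $\theta=\theta(Z)$ and let $p$ be the number of singular values larger than $\theta$. Then $p<r$ and

$$Z=\operatorname{svd}_p(Z)+\theta\,U_2TV_2^T,$$

where $U_2,V_2$ collect the remaining singular vectors and $T=\operatorname{diag}(\sigma_i/\theta)_{i>p}$. By the definition of $\theta$, we have $0\preceq T\preceq I$ and $\operatorname{trace}(T)=r-p$.

Put $\nu^2=\sum_{i\le p}\sigma_i^2+(r-p)\theta^2$. The matrix $Q=\sum_i\max\{\sigma_i,\theta\}u_iv_i^T$ satisfies $\|Q\|_r^2=\langle Q,Z\rangle=\nu^2$. Hence $\|Z\|_{r*}\ge\nu\ge\sqrt r\,\theta$.

Apply Lemma A.1, with $S$ and $B_j$ the symmetric parts of $U_2^TWV_2$ and $U_2^TA_jV_2$. The matrix $M=\operatorname{svd}_p(Z)+\theta U_2PV_2^T$ has rank $r$ and norm $\nu$. The remaining two inequalities follow from $M-Z=\theta U_2(P-T)V_2^T$. $\square$

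## References

[1] K. Axiotis and M. Sviridenko, *Local search algorithms for rank-constrained convex optimization*, in ICLR, 2021.

[2] M. Bădoiu, S. Har-Peled, and P. Indyk, *Approximate clustering via core-sets*, in STOC, 2002.

[3] M.-F. Balcan, Y. Liang, D. P. Woodruff, and H. Zhang, *Matrix completion and related problems via strong duality*, arXiv:1704.08683, 2017.

[4] D. Bertsimas, R. Cory-Wright, and J. Pauphilet, *Mixed-projection conic optimization: A new paradigm for modeling rank constraints*, Operations Research, 70 (2022).

[5] A. Bhaskara, S. Mahabadi, M. R. Pittu, A. Vakilian, and D. P. Woodruff, *Guessing efficiently for constrained subspace approximation*, in ICALP, 2025.

[6] A. Bhaskara, A. K. Ruwanpathirana, and M. Wijewardena, *Additive error guarantees for weighted low rank approximation*, in ICML, 2021.

[7] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits, *Deterministic and randomized polynomial-time approximation of radii*, Mathematika, 48 (2001).

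[8] N. Gillis and F. Glineur, *Low-rank matrix approximation with weights or missing data is NP-hard*, SIAM J. Matrix Anal. Appl., 32 (2011).

[9] C. Grussler and P. Giselsson, *Local convergence of proximal splitting methods for rank constrained problems*, arXiv:1710.04248, 2017.

[10] C. Grussler, A. Rantzer, and P. Giselsson, *Low-rank optimization with convex constraints*, IEEE Trans. Automat. Control, 63 (2018), pp. 4000–4007; arXiv:1606.01793.

[11] P. Jain, R. Meka, and I. Dhillon, *Guaranteed rank minimization via singular value projection*, in NIPS, 2010.

[12] K. Lee and Y. Bresler, *ADMiRA: Atomic decomposition for minimum rank approximation*, IEEE Trans. Inform. Theory, 56 (2010).

[13] Y. Li and W. Xie, *On the partial convexification for low-rank spectral optimization: Rank bounds and algorithms*, preprint, 2023.

[14] S. Lovett and R. Meka, *Constructive discrepancy minimization by walking on the edges*, SIAM J. Comput., 44 (2015).

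[15] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, 2019.

[16] G. Pataki, *On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues*, Math. Oper. Res., 23 (1998).

[17] I. Razenshteyn, Z. Song, and D. P. Woodruff, *Weighted low rank approximations with provable guarantees*, in STOC, 2016.

[18] S. Shalev-Shwartz, A. Gonen, and O. Shamir, *Large-scale convex minimization with a low-rank constraint*, in ICML, 2011.

[19] U. Tantipongpipat, S. Samadi, M. Singh, J. Morgenstern, and S. Vempala, *Multi-criteria dimensionality reduction with applications to fairness*, in NeurIPS, 2019.

[20] J. Vondrák, *Symmetry and approximability of submodular maximization problems*, SIAM J. Comput., 42 (2013).
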